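# Social Welfare under Arbitrarily Close Time Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acting for several principals, each with their own rewards and discount factor, can maximise the sum of their payoffs in a Markov decision process (MDP) in polynomial time if the discount factors are well separated [Bahmani et al., 2026]. Without separation, the known algorithms unroll the MDP for exponentially many steps.

We remove the separation assumption for MDPs that branch rarely and for MDPs that mix rapidly. Our first algorithm is governed by a branching number. It recovers the known polynomial bound when this number is zero and is quasi-polynomial when it is polylogarithmic. On deterministic MDPs of size $L$ its cost is $L^{O(\log L)}$, which we prove optimal under the Exponential Time Hypothesis. Our second algorithm solves rapidly mixing MDPs to exponentially small error. It takes polynomial time for any fixed number of choice states, and smoothed polynomial time for any number of states. Some restriction on the dynamics is needed: a single probabilistic action already makes the problem NP-hard.

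## 1 Introduction

Many planning problems ask one agent to control an MDP on behalf of several principals who disagree about what is valuable and about how long it is worth waiting. Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi [2026] give each principal a reward function and a discount factor, and maximise the *social welfare*, the sum of the discounted payoffs. Their main theorem solves this problem in polynomial time under an assumption on the discount factors. This paper studies what can be computed without that assumption.

**Spacing of Discount Factors.** The factors $\lambda_0>\dots>\lambda_{n-1}$ are *reasonably spaced* if every $1/(\lambda_i/\lambda_{i+1}-1)$ is polynomially bounded. This forces $1/(1-\lambda_1)$ to be polynomially bounded, so at most one principal can have a long horizon. The assumption can therefore fail for principals with very different annual interest rates, simply because a time step is short.

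**The Cost of Waiting.** Without spacing, an optimal strategy may take exponentially long to become stationary. This defeats unrolling, but it need not make the problem difficult.

**Example 1 (A long wait with a short description).** Bob may pay Alice one unit, at a time chosen by the agent. Alice discounts by $\lambda=1-2^{-k}$ and Bob by $\lambda^2$. Payment at time $t$ yields welfare $\lambda^t-\lambda^{2t}$, which is largest when $\lambda^t$ is closest to $1/2$. The agent should wait about $2^k\ln 2$ steps, yet binary search finds the best time with $O(k)$ comparisons.

**Contributions.** Our main result, Theorem 3, allows any number of principals and arbitrary discount factors. Let $L$ be the input size.

- We define a *branching number* $c$, which counts the runs of a strategy in the part of the MDP where the principals still disagree. We solve the MDP with $L^{O(1+c^2\log L)}$ operations. Reasonable spacing gives $c=0$, and this case is the polynomial-time theorem of Bahmani et al.
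- For deterministic MDPs with state set $S$, the bound is $L^{O(\log|S|)}$.
- For MDPs with polynomial mixing time, we compute $b$ bits of the optimal welfare in time polynomial in $L$ and $b$. This holds in the worst case if the number of states offering a choice is fixed. It holds in expectation for any number of states if one principal's rewards are slightly perturbed.

The first two bounds count arithmetic operations for exact solutions. On a Turing machine they hold, with $L+b$ as the base, for error $2^{-b}$.

We complement them with lower bounds under the Exponential Time Hypothesis (ETH). The exponent for deterministic MDPs is optimal up to a constant factor (Theorem 1), and the dependence on $c$ must be at least exponential (Theorem 2).

**Related Work.** Feinberg and Shwartz [1994] showed that sums of discounted criteria have optimal counting strategies that are eventually positional, and gave an algorithm for finding them. Chatterjee et al. [2013] treat the multi-objective version. Bahmani et al. [2026], the closest work to ours, bound the unrolling depth under spacing. These methods process the non-stationary prefix step by step. Long horizons are a real obstacle in general: finding an optimal first action for a horizon given in binary is EXPTIME-complete [Balaji et al., 2019].

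Our deterministic algorithm combines two classical arguments. One is Gusfield's [1980] doubling bound for parametric shortest paths, extended to polynomial weights by Gajjar and Radhakrishnan [2019]. The other is the periodicity argument of Morse and Hedlund [1938]. The threefold recursion in Lemma 1 is adapted from the constructions of graphs with many parametric shortest paths by Carstensen [1983] and Mulmuley and Shah [2001]. The prime cycles in Theorem 2 follow Stockmeyer and Meyer [1973].

Comparing a slowly changing, rapidly mixing MDP with a frozen one is familiar from online learning [Even-Dar et al., 2009]. Smoothed analysis is due to Spielman and Teng [2004], and the gap estimate in Lemma 11 is an isolation argument in the style of Mulmuley et al. [1987].

## 2 Preliminaries

An MDP has a finite set $S$ of states, $|S|\ge2$, and a non-empty finite set of actions at each state. Let $E$ be the set of state-action pairs. Each $e=(s,a)\in E$ has a rational successor distribution $P_e$, viewed as a row vector. The MDP is *deterministic* if all these are point distributions. It is then a directed multigraph with edge set $E$.

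A strategy is *pure* if it does not randomise, and *counting* if it depends only on the state and the time. It is *positional* if it is pure and depends only on the state. For positional $\pi$, we write $\pi(s)$ for the pair chosen at $s$ and $P_\pi$ for the transition matrix. We use the maximum norm, $\operatorname{sp}(x)=\max x-\min x$, and $\log=\log_2$.

### 2.1 Asymmetrically-Discounted MDPs

**Definition 1.** An *asymmetrically-discounted MDP* $\mathcal M$ is an MDP with $n$ principals, rational rewards $R(e,i)$, and rational discount factors $1>\lambda_0>\dots>\lambda_{n-1}>0$. Its size $L$ is the length of its binary encoding.

### 2.2 Social Welfare

If $e_t$ denotes the pair played at time $t$, the welfare of a strategy $\sigma$ from $s$ is
$$\mathsf{SW}_\sigma(s)=\mathbb E\sum_{t\ge0}\sum_{i<n}\lambda_i^tR(e_t,i),$$
and $\mathsf{SW}_*(s)=\sup_\sigma\mathsf{SW}_\sigma(s)$. A pure counting strategy attains the supremum [Feinberg and Shwartz, 1994]. The problem SocialWelfare asks whether $\mathsf{SW}_*(s)$ is at least a given rational.

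To *solve $\mathcal M$ exactly* is to compute $\mathsf{SW}_*(s)$ and an optimal strategy. The answer may involve exponentially high powers of the $\lambda_i$, so here we count additions, subtractions, multiplications, divisions and comparisons of rationals at unit cost.

To *solve $\mathcal M$ to $b$ bits* is to compute a number within $2^{-b}$ of $\mathsf{SW}_*(s)$ and a strategy that loses at most $2^{-b}$. *Time* always refers to a Turing machine. Output strategies are written as blocks of decisions with repetition counts in binary.

Section 3 proves the lower bounds. Section 4 develops the algorithms and ends with the main theorem.

## 3 Welfare Optimisation without Spacing is Hard

ETH implies that 3-SAT cannot be solved in time $2^{o(k)}$, whether $k$ counts variables or clauses [Impagliazzo et al., 2001].

**Theorem 1.** *Under ETH, no algorithm running in time $L^{o(\log L)}$ decides SocialWelfare, or approximates $\mathsf{SW}_*$ within $1/64$, on deterministic MDPs with two principals. This holds even if the rewards are identical, or if they are zero-sum.*

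We construct an MDP of size $2^{O(h)}$ whose optimal run counts through all assignments to $h^2$ variables. Put $B=2^h$, $X=B^h$ and $B_r=B^{h-r}$. Write an integer $0\le x<X$ as $\sum_{r=1}^hx_rB_r$ with digits $0\le x_r<B$. Let $W_0$ be the empty word and
$$W_r=W_{r-1}\,(r,+1)\,W_{r-1}\,(r,-1)\,W_{r-1}.$$
The letter $(r_k,\sigma_k)$ at position $k$ of $W_h$ gives the *level* and the *sign* of that position.

A *play* chooses a digit $d_k\in\{0,\dots,B-1\}$ at each of the $3^h-1$ positions. Its *register* before position $k$ is $y_k=\sum_{j<k}\sigma_jd_j$. The *honest play for $x$* has $d_k=x_{r_k}$ for all $k$.

**Lemma 1.** *Plays can be given scores $G(z)$, affine in $z$, with the following properties.*

1. *The score is a sum over positions $k$ of affine functions determined by $(k,y_k,d_k)$. Their coefficients are integers of $\mathrm{poly}(h)$ bits, computable in time $2^{O(h)}$.*
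2. *At an integer $z=x\in[0,X)$, the honest play for $x$ beats every other play by at least $1$.*
3. *All slopes are non-negative, and the honest play for $X-1$ has the largest slope.*

*Proof.* For a copy $C$ of $W_r$ in $W_h$, let $k(q)$ be its first position of level $q$, and put
$$\Phi(C)=\sum_{q\le r}B_q\,y_{k(q)}d_{k(q)}.$$
Each position $k$ of level $r$ has a copy $C_k^-$ of $W_{r-1}$ immediately before it and a copy $C_k^+$ immediately after it. Define
$$G_r(z)=\sum_{k:\,r_k=r}\Big[d_k(2z+1)-B_rd_k(d_k+1)-2\sigma_k\big(\Phi(C_k^+)-\Phi(C_k^-)\big)\Big].$$
Since $|y_k|\le3^hB$, we have $|G_r(z)|\le\Gamma:=8\cdot9^hBX$ on $[0,X]$. Set $G=\sum_r(5\Gamma)^{h-r}G_r$. Property 1 is immediate. The slope is $2\sum_k(5\Gamma)^{h-r_k}d_k$, which gives property 3.

Suppose that a play is honest for $x$ at all levels below $r$. Then every copy of $W_q$ with $q<r$ leaves the register unchanged, since each level occurs equally often with both signs. The first level-$q$ letter of $W_{r-1}$ is preceded by exactly $W_{q-1}$. Hence, for $k$ of level $r$, all registers occurring in $\Phi(C_k^-)$ equal $y_k$, and all those in $\Phi(C_k^+)$ equal $y_k+\sigma_kd_k$.

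The summand of $G_r(x)$ at $k$ is therefore $f(d_k)$, where
$$f(d)=d(2\xi+1)-B_rd(d+1),\qquad \xi=x-\sum_{q<r}B_qx_q.$$
We have $B_rx_r\le\xi\le B_r(x_r+1)-1$ and $f(d)-f(d-1)=2\xi+1-2B_rd$. This difference is at least $1$ for $d\le x_r$ and at most $-1$ for $d>x_r$.

Now let $r$ be the lowest level at which a play is not honest. Its values $G_q(x)$ for $q<r$ equal those of the honest play, and its $G_r(x)$ is smaller by at least $1$. Its total loss is at least $(5\Gamma)^{h-r}\big(1-\frac{2\Gamma}{5\Gamma-1}\big)>0$. The loss is an integer, so property 2 follows. ∎

*Proof of Theorem 1.* Take a 3-CNF formula padded to $h^2$ variables. It has $O(h^6)$ distinct clauses. Split the variables into $h$ blocks of size $h$, and read a digit of level $r$ as an assignment to block $r$.

*The graph.* A *round* consists of one play for each clause, followed by a closing edge back to the initial state. A state records the current clause, the position, the register and two flags. The first flag says whether a digit of the current play has satisfied the current clause. The second says whether this happened in all earlier plays of the round.

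Edges within a play carry the scores of Lemma 1. The closing edge scores a bonus if all clauses were satisfied, and $0$ otherwise. We build two instances, with bonuses $0$ and $1/4$. The graph is layered and has size $2^{O(h)}$. Let $\ell$ be the number of edges in a round.

*The rewards.* Let $A$ be the largest slope of a play, and put
$$\delta=\frac1{8\ell X^2A},\qquad\lambda_0=1-\delta,\qquad\lambda_1=\lambda_0^2,\qquad\mu=\lambda_0^{2\ell}.$$
Consider an edge in layer $j\in\{0,\dots,\ell-1\}$ with score $\alpha+\beta z$. Subdivide it into two edges whose rewards $u,v$, common to both principals, solve
$$\lambda_0^{2j}(u+\lambda_0v)=\alpha+\frac\beta{1-\mu},\qquad\lambda_1^{2j}(u+\lambda_1v)=-\frac\beta{1-\mu}.$$
The system is non-singular because $\lambda_0\ne\lambda_1$. For zero-sum rewards, negate the second right-hand side and give Principal 1 the rewards $-u,-v$. In both cases $L=2^{O(h)}$. In round $x=0,1,\dots$, the edge contributes
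$$\mu^x(\alpha+\beta z_x),\qquad z_x=\frac{1-\mu^x}{1-\mu},$$
to the welfare.

*The optimal run.* Rounds can be optimised separately. For $x<X$ we have $0\le x-z_x\le2\ell\delta x^2\le1/(4A)$. So at $z_x$ the honest play for $x$ still wins by $3/4$, which exceeds the bonus. Since $z_x$ increases, property 3 shows that the honest play for $X-1$ wins by $3/4$ in all later rounds.

In both instances, round $x$ is therefore played honestly for $\min(x,X-1)$. The two optimal welfares coincide if the formula is unsatisfiable. Otherwise they differ by at least $\mu^X/4\ge1/8$.

Approximations within $1/64$ distinguish these cases, and binary search obtains them from $\mathrm{poly}(L)$ threshold queries. An $L^{o(\log L)}$ algorithm would thus solve 3-SAT in time $2^{o(h^2)}$. ∎

**Theorem 2.** *SocialWelfare is NP-hard for two principals and MDPs with a single probabilistic action, which lies on no cycle. If this action has $c$ outcomes, then under ETH no algorithm runs in time $2^{o(c)}\cdot2^{(\log L)^{O(1)}}$.*

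*Proof.* Take a 3-CNF formula with $c$ clauses. Associate the $j$th prime $p_j$ with variable $j$, and let $T=1+\prod_jp_j$.

At the initial state the agent may wait, or move to a uniformly random clause. There it selects a literal of the clause and moves to position $0$ of that literal's cycle, which has length $p_j$ for variable $j$. A positive literal has an exit at position $0$ only. A negative literal has an exit at every position except $0$. Exits lead to a sink.

Let $\delta=1/(8c(T+1)^2)$, $\lambda_0=1-\delta$ and $\lambda_1=\lambda_0^2$. Exits pay $2(1-T\delta)/\delta^2$ to Principal 0 and $-1/\delta^2$ to Principal 1. All other rewards are zero. An exit at time $t$ yields welfare
$$C-(T-z_t)^2,\qquad C=(1/\delta-T)^2,\qquad z_t=(1-\lambda_0^t)/\delta.$$
The sequence $z_t$ increases, and $0\le t-z_t\le\delta t^2\le1/(8c)$ for $t\le T+1$. Relative to $C$, exiting at time $T$ therefore loses at most $1/(64c^2)$. Exiting at any other time, or never, loses more than $1/2$.

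The time $t_0$ at which a pure strategy enters a literal's cycle does not depend on the clause. For $2\le t_0\le T$, declare variable $j$ true if $p_j$ divides $T-t_0$. An exit at time $T$ is available exactly for the true literals. By the Chinese remainder theorem, every assignment arises from some such $t_0$.

Hence $\mathsf{SW}_*\ge C-1/(4c)$ if and only if the formula is satisfiable. As $L=\mathrm{poly}(c)$, both claims follow. ∎

## 4 Computing Welfare-Optimal Strategies

Both algorithms divide time into few intervals and cross each interval without unrolling it. In a deterministic MDP, the optimal run is periodic on each interval, apart from short pieces at the ends. In a rapidly mixing MDP, one positional strategy is almost optimal on nearly all of the interval. We first recall the long-term behaviour and collect two numerical tools.

### 4.1 Asymptotic Strategy Behaviour

Optimising for Principal 0 and breaking ties for Principals $1,2,\dots$ in turn gives the following.

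**Lemma 2** ([Feinberg and Shwartz, 1994]; [Bahmani et al., 2026, Sections 4.1–4.2]). *One can compute in polynomial time a positional strategy $\pi_\infty$, with payoff vectors $V_i$, such that the numbers*
$$\Delta(e,i)=R(e,i)+\lambda_iP_eV_i-V_i(s),\qquad e=(s,a),$$
*vanish on the pairs used by $\pi_\infty$, and the first non-zero entry of each $\Delta(e,\cdot)$, if any, is negative.*

By telescoping,
$$\mathsf{SW}_\sigma(s)=\sum_iV_i(s)+\mathbb E\sum_{t\ge0}\sum_i\lambda_i^t\Delta(e_t,i).\tag{1}$$

Following the stopping test of Bahmani et al., call $e$ *settled at time $\nu$* if $\sum_{i\le k}\lambda_i^\nu\Delta(e,i)\le0$ for all $k$. Summation by parts then gives $\sum_i\lambda_i^t\Delta(e,i)\le0$ for all $t\ge\nu$, because $\lambda_i^{t-\nu}$ is positive and non-increasing in $i$.

Let $g\ge1$ be the least integer bounding all $1/(\lambda_i/\lambda_{i+1}-1)$. Let $C=2^{\mathrm{poly}(L)}$ bound the ratio of $\sum_i|\Delta(e,i)|$ to the magnitude of the first non-zero entry, for every $e$ that has one. Since $(\lambda_i/\lambda_{i+1})^g\ge2$, that entry dominates the later ones from time
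$$\kappa=g\lceil\log C\rceil$$
onwards. All pairs are then settled, and $\pi_\infty$ is optimal. The number $\kappa$ always has polynomially many bits. Under reasonable spacing, its value is polynomial.

**Definition 2.** Fix $\nu\in\mathbb N$. A state is *contested* if some pair not settled at time $\nu$ is reachable from it. Let $\mathcal M_\nu$ be $\mathcal M$ with rewards $\Delta$, and with all uncontested states merged into an absorbing sink of reward zero.

The *branching number* $c_\nu(\mathcal M)$ is the supremum of the number of infinite runs generated by a pure strategy in $\mathcal M_\nu$, starting from a contested state that is reachable from a cycle of $\mathcal M$. It is $0$ if there is no such state.

Thus $c_\kappa=0$ always, and $c_0\le1$ for deterministic MDPs. The branching number places no restriction on randomness that precedes all cycles or that occurs among uncontested states.

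### 4.2 Sign Changes

We use two families of functions of time: linear combinations of $D$ fixed exponentials $\mu^t$ with rational $0<\mu<1$, and polynomials of degree less than $D$. Each family is closed under linear combinations and time shifts.

**Lemma 3.** *For $f$ in either family, $\{0,\dots,H\}$ splits into at most $2D$ intervals on which $f$ has constant sign. They can be found with $\mathrm{poly}(D,\log H)$ arithmetic operations, and in polynomial time if $f$ is a polynomial.*

*Proof.* By Rolle's theorem, a non-zero $f$ has fewer than $D$ real zeros. This gives the count.

Let $\mu$ be one of the bases, or $1$ for polynomials. The function $f(t+1)-\mu f(t)$ belongs to a family of the same type with parameter $D-1$. Find its intervals recursively. On each of them $f(t)/\mu^t$ is monotone, so binary search finds the signs of $f$. Finally, merge adjacent intervals of equal sign. For polynomials, all numbers involved have polynomial length. ∎

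**Lemma 4.** *Let $0<\mu<1$ and let $B\ge1$ be an integer. For $t\in\mathbb N$, put $\tilde\mu(t)=\sum_{j<6B}\binom tj(\mu-1)^j$ if $t<B/(1-\mu)$, and $\tilde\mu(t)=0$ otherwise. Then $|\tilde\mu(t)-\mu^t|\le2^{-B}$.*

*Proof.* In the first case, the omitted binomial terms have total magnitude at most $\sum_{j\ge6B}B^j/j!\le\sum_{j\ge6B}2^{-j}$. In the second case, $\mu^t\le\exp(-B)$. ∎

### 4.3 Deterministic Transitions

Consider a multigraph with $m\ge2$ vertices in which the reward of each edge, as a function of time, lies in one fixed family from Section 4.2. Fix an order on the edges.

Among walks of length $k$ from $u$ to $v$ that start at time $t$, let $\mathsf{best}(u,v,k,t)$ be the lexicographically first one of maximum reward, if such walks exist. Every subwalk of a best walk is the best walk for its own endpoints, length and starting time. Otherwise, replacing it would increase the reward, or keep the reward and lower the lexicographic rank.

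Let $\ell$ be the least power of two with $\ell\ge m^2$. An *epoch* is an interval of times on which $\mathsf{best}(u,v,\ell,t)$ is independent of $t$, for all $u,v$.

**Lemma 5.** *Every interval $[p,q)$ splits into $|E|^2(Dm)^{O(\log m)}$ epochs. They can be found with that many applications of Lemma 3.*

*Proof.* For $j=0,\dots,\log\ell$, we split $[p,q+\ell-2^j)$ into $K_j$ intervals on which all best walks of length $2^j$ are constant, and we record these walks. Comparing parallel edges gives $K_0\le2D|E|^2$.

A best walk of length $2^{j+1}$ from $u$ to $v$ is one of the at most $m$ candidates
$$\mathsf{best}(u,x,2^j,t)\ \mathsf{best}(x,v,2^j,t+2^j).$$
Overlay the current partition with its shift by $2^j$. This gives at most $2K_j$ intervals on which all candidates are fixed. On each of them, the signs of at most $m^4$ reward differences determine all winners, including the outcome of ties. By Lemma 3, $K_{j+1}\le4Dm^4K_j$. ∎

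**Lemma 6.** *Let $[p,q)$ be an epoch of length $N\ge2\ell$. Every walk $\mathsf{best}(u,v,N,p)$ has the form $\alpha\gamma^r\beta$, where $r\ge1$, the walk $\gamma$ is closed and non-empty, and $|\alpha|,|\gamma|,|\beta|\le2\ell$.*

*Proof.* Write the walk as $e_0\cdots e_{N-1}$. For $0\le j\le\ell$, let
$$F_j=\{e_i\cdots e_{i+j-1}:0\le i\le N-\ell\}.$$
Each member of $F_\ell$ is a best walk starting in the epoch, so it is determined by its endpoints. Hence
$$1=|F_0|\le|F_1|\le\dots\le|F_\ell|\le m^2\le\ell,$$
and $|F_j|=|F_{j+1}|$ for some $j<\ell$.

Every word in $F_j$ then has a unique extension in $F_{j+1}$. So for $i\le N-\ell$, the word $x_i=e_i\cdots e_{i+j-1}$ determines both $e_i$ and $x_{i+1}$.

Two of $x_0,\dots,x_\ell$ coincide, say $x_a=x_{a+k}$ with $k\ge1$. By induction, $e_i=e_{i+k}$ for $a\le i\le N-\ell-k$. Take $\alpha=e_0\cdots e_{a-1}$, $\gamma=e_a\cdots e_{a+k-1}$ and $r=\lfloor(N-\ell-a)/k\rfloor\ge1$. The walk $\gamma$ is closed because $e_a=e_{a+k}$, and fewer than $\ell+k\le2\ell$ edges remain for $\beta$. ∎

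**Lemma 7.** *Suppose that edge $e$ has reward $\sum_ic(e,i)\lambda_i^t$ at time $t$. Let $J$ be the size of the input, including times $p\le q$ in binary. An optimal walk over $[p,q)$ from a given vertex, and its reward, can be computed with $J^{O(\log m)}$ arithmetic operations. They can be computed to $b$ bits in time $(J+b)^{O(\log m)}$.*

*Proof.* Compute the epochs. For each epoch and all $u,v$, we find an optimal walk across the epoch from $u$ to $v$. For epochs shorter than $2\ell$, dynamic programming does this directly.

For a longer epoch, enumerate the three lengths in Lemma 6 and the initial vertex of $\gamma$. These determine $r$, as well as the endpoints and starting times of $\alpha$, of the first copy of $\gamma$, and of $\beta$. Each of these pieces is a short best walk, so dynamic programming finds it. The reward of $\gamma^r$ is a sum of geometric series, which we evaluate by repeated squaring. Every candidate obtained is a walk across the epoch, and by Lemma 6 one of them is optimal.

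Dynamic programming over the epoch boundaries joins these walks. This proves the exact bound.

For $b$ bits, apply Lemma 4 to each $\lambda_i$, with $B=\mathrm{poly}(J,b)$ such that
$$q\,2^{-B}\max_e\sum_i|c(e,i)|\le2^{-b-1}.$$
The reward of any walk changes by at most $2^{-b-1}$. Time now splits into at most $n+1$ zones, on each of which all rewards are polynomials of degree less than $6B$.

Run the same algorithm on each zone, summing polynomials in place of geometric series, and join the results. At integer times the modified rewards have a common denominator of polynomial length. All numbers in the computation therefore have $\mathrm{poly}(J,b)$ bits. ∎

### 4.4 Bounded Branching

Under a pure counting strategy, the distribution of the state evolves deterministically. A small branching number limits the distributions that can occur.

**Lemma 8.** *Suppose that every pure strategy generates at most $c\ge1$ runs from $s$. Then the pure counting strategies from $s$ correspond, preserving expected rewards, to the walks from one vertex of a multigraph of size $L^{O(c)}$. This graph can be constructed in time $L^{O(c)}$.*

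*Proof.* The vertices are the state distributions reachable from $s$ under such strategies. An edge from a distribution $d$ selects a pair $e_u$ for each $u$ in its support. It leads to $\sum_ud(u)P_{e_u}$ and gives each principal the $d$-average of the selected rewards. Supports have size at most $c$, so out-degrees are at most $L^c$.

The runs up to any time form a tree with at most $c$ leaves. Suppress the nodes with a single child, leaving at most $2c-1$ nodes. Label inner nodes by their state-action pairs and leaves by their final states, and order children by successor state. The list of labels in preorder determines the distribution.

There are thus $L^{O(c)}$ vertices, each of encoding length $\mathrm{poly}(c,L)$. Breadth-first search constructs the graph. ∎

### 4.5 Rapid Mixing

We now allow unbounded branching.

**Definition 3.** An MDP *mixes in time $\tau$* if, in every product of $\tau$ transition matrices of positional strategies, any two rows have total variation distance at most $1/2$.

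For example, if any two distributions $P_e$ overlap in mass at least $p$, then $\tau=\lceil1/p\rceil$ works. We assume that such a bound $\tau$ is given.

Put $\lambda=\lambda_0$, $\theta_i=\lambda_i/\lambda$ and $r_t(e)=\sum_i\theta_i^tR(e,i)$. The welfare is the $\lambda$-discounted sum of the rewards $r_t$, with Bellman operators
$$(\mathcal B_tx)(s)=\max_{e=(s,a)}\big(r_t(e)+\lambda P_ex\big).$$
For any rewards, $\mathcal B_tx-\mathcal B_tx'=\lambda Q(x-x')$ for some convex combination $Q$ of the matrices $P_\pi$. Indeed, each coordinate lies between the values given by the two maximising actions. Consequently:

> (C) A composition of $k$ Bellman operators does not increase $\|x-x'\|$, and multiplies $\operatorname{sp}(x-x')$ by at most $2^{-\lfloor k/\tau\rfloor}$.

**Advantages.** Let $\rho=(\rho_t)$ be a bounded sequence of reward vectors, let $\sigma$ be positional, and let $\rho_t^\sigma(s)=\rho_t(\sigma(s))$. The value of $\sigma$ at time $t$ is $y_t=\sum_{j\ge0}(\lambda P_\sigma)^j\rho^\sigma_{t+j}$. The *advantage* of $e=(s,a)$ is
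$$A_t^\sigma[\rho](e)=\rho_t(e)+\lambda P_ey_{t+1}-y_t(s)=\rho_t(e)-\rho_t^\sigma(s)+\lambda(P_e-P_{\sigma(s)})y_{t+1}.$$

For a single reward vector $w$, write $A^\sigma[w]$ for the advantage in the *frozen* MDP that has rewards $w$ at all times. The strategy $\sigma$ is optimal there from all states if and only if $A^\sigma[w]\le0$. Since $|(P_e-P_{e'})y|\le\operatorname{sp}(y)$ and $\sum_j2^{-\lfloor j/\tau\rfloor}=2\tau$, mixing and linearity give
$$\|A^\sigma[w]\|\le6\tau\|w\|,\tag{2}$$
$$\|A_t^\sigma[\rho]-A^\sigma[\rho_t]\|\le2\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}\,\|\rho^\sigma_{t+1+j}-\rho_t^\sigma\|.\tag{3}$$

Let $y_t^\pi$ and $g_t^\pi=A_t^\pi[r]$ be the value and the advantages of $\pi$ for the actual rewards. Both are linear combinations of the $\theta_i^t$, with coefficients computable in polynomial time from the principals' payoffs under $\pi$. If $g^\pi$ is itself used as a reward sequence, the value of $\sigma$ telescopes to $y^\sigma-y^\pi$. Therefore
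$$A_t^\sigma[g^\pi]=g_t^\sigma.\tag{4}$$

**Parameters.** Let $M=1+3n\max|R|/(1-\lambda)$. This bounds the norms of $r_t$, $y_t^\pi$ and $g_t^\pi$. Put
$$H=\left\lceil\frac{b+2+\lceil\log M\rceil}{1-\lambda}\right\rceil,\qquad K=\tau\left\lceil\log\frac{64\tau M}\varepsilon\right\rceil,$$
where $\varepsilon<1$ is the largest power of $1/2$ with $10KH\varepsilon\le2^{-b-2}$. The numbers $K$, $\log H$ and $\log(1/\varepsilon)$ are polynomial in $L$, $b$ and $\tau$.

Lemma 4 provides piecewise polynomial approximations $\tilde r$ and $\tilde g^\pi$ with error at most $\varepsilon$. Call $\pi$ *valid at $t$* if $\tilde g_t^\pi\le2\varepsilon$. Thus $g_t^\pi\le\varepsilon$ implies validity, and validity implies $g_t^\pi\le3\varepsilon$. By Lemma 3, the times below $H$ at which a given $\pi$ is valid form polynomially many intervals, computable in polynomial time.

**Algorithm 1** (Backward induction with jumps). Start with $t=H$ and $x=0$. While $t>0$, perform the following *round*.

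1. Search a list of candidates, specified below, for a positional $\pi$ that is valid at $t-1$.
2. If there is none, let $t'=t-1$. Otherwise let $t'\ge0$ be least such that $\pi$ is valid throughout $[t',t)$.
3. Perform $\min(K,t-t')$ Bellman steps backwards from $t$, recording the maximising actions.
4. If $t-K>t'$, record $\pi$ for the times in $[t',t-K)$ and set
$$x\leftarrow y_{t'}^\pi+(\lambda P_\pi)^{t-K-t'}(x-y_{t-K}^\pi).$$
5. Set $t\leftarrow t'$.

Return $x$ and the recorded strategy, continued arbitrarily from time $H$.

Each action value in step 3 and each update in step 4 is computed to within $\varepsilon$. Powers are obtained by repeated squaring with rounding. The matrices have norm at most $1$, so errors grow by a constant factor per squaring, and polynomially many bits suffice.

**Lemma 9.** *For any lists of candidates, Algorithm 1 solves $\mathcal M$ to $b$ bits.*

*Proof.* The vector $x$ stays within $H\varepsilon\le1$ of the truncated value of the recorded strategy. In particular, $\|x\|\le M$.

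Consider a round that reaches step 4. For $j\in[t',t)$ we have $0\le\mathcal B_jy_{j+1}^\pi-y_j^\pi\le3\varepsilon$. After step 3, property (C) therefore gives
$$\operatorname{sp}(x-y_{t-K}^\pi)\le4M2^{-K/\tau}+3K\varepsilon+2K\varepsilon\le6K\varepsilon.$$
Following $\pi$ does not increase this span. At every time skipped in step 4, the action of $\pi$ is thus within $3\varepsilon+6K\varepsilon$ of the Bellman maximum.

Including rounding, the Bellman recursion holds with error at most $10K\varepsilon$ per step. So the final $x$ is within $10KH\varepsilon\le2^{-b-2}$ of both the truncated optimum and the truncated value of the recorded strategy. Truncation changes either value by at most $\lambda^HM\le2^{-b-2}$. ∎

It remains to count the rounds. The difficulty in the worst case is that strategies may be almost tied for exponentially long. We handle this by freezing the advantages of a good strategy instead of the original rewards. The error from freezing is then proportional to the amount by which that strategy can be improved.

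**Lemma 10.** *If the candidates are all $N$ positional strategies, Algorithm 1 performs $N\cdot\mathrm{poly}(L,b,\tau)$ rounds.*

*Proof.* Let $\eta=1/(32\tau^2)$. Call $t$ *calm* if
$$|g_{t+j}^\pi(e)-g_t^\pi(e)|\le\eta\big(|g_t^\pi(e)|+\varepsilon\big)\quad\text{for all }\pi,\ e\text{ and }0\le j\le K.\tag{5}$$

*Few times are not calm.* Fix $\pi$ and $e$, and let $\psi(z)=\operatorname{sign}(z)\ln(1+|z|/\varepsilon)$. By Rolle's theorem, $t\mapsto g_t^\pi(e)$ has at most $n$ monotone pieces. Hence $\psi(g_t^\pi(e))$ has total variation at most $2n\ln(1+M/\varepsilon)$.

Since $\psi'(z)=1/(|z|+\varepsilon)$, a violation of (5) forces variation at least $\eta/2$ in the window $[t,t+K]$. Each unit step lies in at most $K$ windows. Summing over $\pi$ and $e$, at most $4N|E|Kn\ln(1+M/\varepsilon)/\eta$ times are not calm.

*At a calm time $t$, some strategy is valid.* Choose $\pi$ to minimise $G=\max_eg_t^\pi(e)$. The rewards $w=g_t^\pi$ vanish on $\pi$, so $G\ge0$. Let $\sigma$ be optimal in the frozen MDP with rewards $w$, and let $v$ be its value.

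The first step of value iteration from $0$ gives a vector in $[0,G]^S$. Applying (C) to the successive differences and summing yields $\operatorname{sp}(v)\le2\tau G$. Optimality gives $w^\sigma+\lambda P_\sigma v\ge\lambda P_\pi v$, so $w^\sigma\ge-2\tau G$. Also $w\le G$, and hence $\|w^\sigma\|\le2\tau G$.

Apply (3) with $\rho=g^\pi$, using (4), (5) and $A^\sigma[w]\le0$. By the choice of $\pi$,
$$G\le\max_eg_t^\sigma(e)\le4\tau\eta(2\tau G+\varepsilon)+8\tau M2^{-K/\tau}\le\frac G4+\frac\varepsilon4.$$
Thus $G\le\varepsilon/3$, and $\pi$ is valid.

A round that finds no valid candidate therefore consumes a time that is not calm. Every other round ends at the left endpoint of a maximal validity interval of some strategy. Both kinds of round number at most $N\cdot\mathrm{poly}(L,b,\tau)$. ∎

For $\varphi\ge1$, we call random rewards *$\varphi$-perturbed* if they have the following properties.

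- All rewards lie in $[-1,1]$, and every resulting instance has size at most $L$.
- The rewards $R(e,0)$ are independent. Each lies in any given interval of length $z\ge1-\lambda$ with probability at most $\varphi z$.
- All other rewards, the transitions and the discount factors are fixed arbitrarily.

**Lemma 11.** *Let the only candidate at time $t$ be an optimal positional strategy of the frozen MDP with rewards $\tilde r_t$. For $\varphi$-perturbed rewards, the expected number of rounds is $\varphi\cdot\mathrm{poly}(L,b,\tau)$.*

*Proof.* Use $1$ in place of $\max|R|$ in the definition of $M$, so that the parameters are not random. The numbers $\delta_t=\sum_i(\theta_i^t-\theta_i^{t+1})$ are non-increasing and sum to at most $n$. Moreover, $\|r_{t+j}-r_t\|\le j\delta_t$. Put
$$z_t=8\tau^2\delta_t+6\tau\varepsilon+(1-\lambda).$$
Call $t$ *bad* if some optimal $\sigma$ for the frozen rewards $r_t$ has an unused pair $e$ with $A^\sigma[r_t](e)\ge-z_t$. Otherwise call $t$ *good*.

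Fix $e$ and all rewards except $R(e,0)$. If an optimal $\sigma$ avoids $e$, its value is the optimum of the frozen MDP with $e$ deleted, which does not depend on $R(e,0)$. The advantage of $e$ is then $R(e,0)$ plus a fixed number. It lies in $[-z_t,0]$ with probability at most $\varphi z_t$. So the expected number of bad times below $H$ is at most
$$|E|\varphi\sum_{t<H}z_t\le|E|\varphi\big(8\tau^2n+1+(1-\lambda)H\big)=\varphi\cdot\mathrm{poly}(L,b,\tau).$$

Now let $t$ be good, with frozen optimum $\sigma$. The right-hand side of (3) for $\rho=r$ is at most $8\tau^2\delta_t$. Hence $g_t^\sigma\le0$, and $\sigma$ is valid at $t$. By (2), $\sigma$ is the unique optimum for all frozen rewards within $\delta_t+\varepsilon$ of $r_t$. These include $\tilde r_t$ and $r_{t+1}$.

On an interval of good times, the candidate is therefore constant and valid, and one round crosses the interval. The number of rounds is at most one more than twice the number of bad times. ∎

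### 4.6 Complexity

We can now state the main result.

**Theorem 3.** *Let $\mathcal M$ be an asymmetrically-discounted MDP of size $L$, with any number of principals and arbitrary discount factors.*

1. *Given $\nu$ with $c=c_\nu(\mathcal M)$ finite, $\mathcal M$ can be solved exactly with $\mathrm{poly}(\nu)\,L^{O(1+c^2\log L)}$ arithmetic operations, and to $b$ bits in time $\mathrm{poly}(\nu)\,(L+b)^{O(1+c^2\log L)}$. If $c=0$, the exact algorithm runs in time $\mathrm{poly}(L,\nu)$.*
2. *If $\mathcal M$ is deterministic, the two bounds are $L^{O(\log|S|)}$ and $(L+b)^{O(\log|S|)}$.*
3. *If $\mathcal M$ mixes in time $\tau$ and has $N$ positional strategies, it can be solved to $b$ bits in time $N^2\,\mathrm{poly}(L,b,\tau)$.*
4. *If $\mathcal M$ mixes in time $\tau$ and has $\varphi$-perturbed rewards, it can be solved to $b$ bits in expected time $\varphi\,\mathrm{poly}(L,b,\tau)$. The output is correct for every outcome of the perturbation.*

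*Proof.* For item 1, use (1) to work with the rewards $\Delta$. Let $p=\nu+|S|$. Every state that can be occupied at time $p$ is reachable from a cycle. We determine the optimal continuation from each such state at time $p$.

If the state is uncontested, or if $p\ge\kappa$, no future reward is positive. The continuation value is then $0$, and $\pi_\infty$ attains it. Merging the uncontested states therefore preserves all values from time $p$ onwards.

For each remaining state, apply Lemma 8 to $\mathcal M_\nu$, and then Lemma 7 over $[p,\kappa)$. The graph has size $L^{O(c)}$, so the cost is $L^{O(c^2\log L)}$ operations, or time $(L+b)^{O(c^2\log L)}$. The resulting strategy switches to $\pi_\infty$ on reaching an uncontested state or time $\kappa$.

Backward induction over the first $p$ steps completes the solution. It does not amplify errors, so continuations computed to $b+2$ bits suffice. If $c=0$, all continuation values are zero and all numbers have $\mathrm{poly}(L,\nu)$ bits.

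For item 2, apply Lemma 7 directly to $\mathcal M$ with rewards $\Delta$ over $[0,\kappa)$, and follow $\pi_\infty$ afterwards.

Items 3 and 4 follow from Lemmas 9–11. A round takes polynomial time per candidate, and the candidate in Lemma 11 is found by linear programming. ∎

Under reasonable spacing, $\nu=\kappa$ is polynomial and $c_\nu=0$. Item 1 then gives the polynomial-time bound of Bahmani et al. If $k$ states offer a choice, then $N\le L^k$, so item 3 is polynomial in $L$, $b$ and $\tau$ for fixed $k$.

By Theorem 1, the exponent of the time bound in item 2 is optimal up to a constant factor under ETH. The instances of Theorem 2 have branching number at most $c$. Under ETH, the dependence on $c$ in item 1 therefore cannot be made subexponential.

**Remark 1.** For $c\ge1$, we do not claim the exact bounds on a Turing machine. The appendix shows that exact synthesis in deterministic MDPs determines the sign of a sparse polynomial at a rational point. Koiran [2019] asked whether this can be done in polynomial time even for three terms, and we know of no quasi-polynomial algorithm for the general case.

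## 5 Conclusion

An exponential unrolling depth does not by itself make social welfare hard to compute. For arbitrary discount factors, deterministic MDPs can be solved to polynomially many bits in time $L^{O(\log L)}$, and this is optimal under ETH. Polylogarithmic branching keeps the cost quasi-polynomial, and rapid mixing gives smoothed polynomial time.

Two questions remain open here. One is the precise dependence on the branching number. The other is whether a fixed number of states allows $b$ bits to be computed in polynomial time without any mixing assumption.

## Appendix: Omitted Proof for Remark 1

Let $\lambda\in(0,1)$ be rational, let $c_1,\dots,c_k$ be non-zero integers, and let $1\le T_1<\dots<T_k$ be given in binary. We construct a deterministic MDP whose optimal first action gives the sign of $\sum_jc_j\lambda^{T_j}$ whenever this sum is non-zero.

Put $\eta=1/(2T_k^2)$, $\lambda_0=\lambda$ and $\lambda_1=\lambda(1-\eta)$. Consider a chain of $k$ states followed by a sink of reward zero. State $j$ has a loop of reward zero and an exit to the next state, with rewards $a_j/(1-\lambda_0)$ and $-1/(1-\lambda_1)$. The welfare $f_j(t)$ of taking this exit at time $t$ satisfies
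$$f_j(t+1)-f_j(t)=\lambda^t\big((1-\eta)^t-a_j\big).$$

Let $\bar a_j=1-(T_j-\frac12)\eta$, and suppose that $|a_j-\bar a_j|\le\eta/8$. Then
$$(1-\eta)^{T_j-1}\ge1-(T_j-1)\eta>a_j>1-T_j\eta+\eta/4\ge(1-\eta)^{T_j}.$$
So $f_j$ increases up to $T_j$ and then decreases to $0$. An optimal run that enters the chain at time $1$ takes exit $j$ at time $T_j$, for every $j$.

Let the initial state choose between two such chains. One has $a_j=\bar a_j+\eta c_j/(8\max_i|c_i|)$ and the other has $a_j=\bar a_j$. Their optimal welfares differ by a positive multiple of $\sum_jc_j\lambda^{T_j}$. ∎
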